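# Lingering Echoes in Distributed Scheduling: a Sixth-Power Law on a Line of Six Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

When two groups of queues share a medium and each group keeps it until all its members are empty, the wait for the slowest member makes the backlog grow as $(1-\rho)^{-2}$ at load $\rho$. This is the lingering effect of Simatos, Bouman and Borst. We ask what it costs when each queue waits only for its own neighbors.

We consider a line of queues with identical light-tailed arrivals, in which neighbors take turns and every queue is served until it is empty. For six queues we prove stability for all $\rho<1$. We then show that the mean stationary backlog at the start of the turns of one round is asymptotic to $v/(12\pi(1-\rho)^{6})$, where $v$ is the arrival variance. For a line of any even length $n\ge 6$ started empty, we prove that, with probability bounded away from zero, the backlog settles at an explicit multiple of $(1-\rho)^{-(2n-6)}$ and stays there for a stretched-exponential number of rounds. The cause is a wave of lateness that bounces between the ends of the line and is reinforced by lingering at each reflection.

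## 1. Introduction

Transmitters in a wireless network must avoid being active together with the nodes they interfere with, and they must arrange this from local information. The most aggressive way of doing so is to keep the medium until the buffer is empty. This is the random capture algorithm, whose fluid limits and stability were studied by Feuillet, Proutière and Robert [6].

Simatos, Bouman and Borst [8] analyzed its heavy traffic behavior on a complete bipartite interference graph with equal arrival rates. Queues of size $N$ that start together empty about $\sqrt N$ slots apart, and the early ones *linger* on the medium in the meantime. This raises the mean backlog from the usual order $(1-\rho)^{-1}$ to $(1-\rho)^{-2}$. The authors expected the effect to be present in other topologies too.

Little is known about its size there. Ghaderi, Borst and Whiting [7] showed that deleting an edge from a complete tripartite graph can destabilize aggressive rules under suitable unequal rates. That loss is already visible in the fluid limit. Polynomial lower bounds of high degree are known for fixed back-off rates [3, 9], where they come from slow transitions between schedules. Heavy traffic limits have been obtained for queue-based rules on complete graphs [4], and for exhaustively served groups of traffic flows with a dominant flow in each group [2]. We know of no exponent larger than two for exhaustive service with light-tailed arrivals.

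In the present paper we ask whether the square is the full price of lingering, or whether *the lingering of one round can be amplified in later rounds*. On a complete bipartite graph it cannot, because every switch resynchronizes all queues. We show that on a line it can.

The line of six queues is obtained from the system of [8] with three queues per group by deleting four of its nine constraints. When neighbors still take turns, we prove that the system remains stable up to full load but that its scaling exponent rises from 2 to 6. For longer even lines we prove a weaker kind of statement: from an empty start, the exponent $2n-6$ is observed for a very long time with probability bounded away from zero. This second result does not need enforced turn-taking.

Section 2 presents an example, Section 3 the model and Section 4 the main results. Section 5 analyzes lines of even length and Section 6 completes the analysis for six queues. Section 7 discusses what remains open.

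## 2. Illustrative example

Place six queues $-1,0,\dots,4$ on a line. Take $\rho=1$ and ignore randomness, so that a queue needs as much time to empty as it has just spent waiting. Even and odd queues alternate in long, perfectly synchronous rounds. Suppose that in round 0, queue 0 empties one slot late. The table shows how late each queue empties from then on.

| round \ queue | −1 | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|
| 0 | | **1** | | 0 | | 0 |
| 1 | 2 | | **2** | | 0 | |
| 2 | | 3 | | **4** | | 0 |
| 3 | 4 | | 6 | | **8** | |
| 4 | | 9 | | **12** | | 12 |
| 5 | 12 | | **18** | | 16 | |
| 6 | | **27** | | 24 | | 20 |

The latest queue zigzags between positions 0 and 3, and its lateness at the turning points runs through the cubes. On a complete bipartite graph the lateness would grow only linearly.

There is also a tie in rounds 1 and 4, just after each reflection. With random arrivals, the queue between the two tied queues waits for the slower one. This is the lingering effect of [8]. We will see that it pushes the zigzag in the same direction every time.

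## 3. Model description

### 3.1 Informal description

Time is slotted. In each slot, each queue receives an independent number of packets distributed as $\xi$. An active queue sends one packet if it is non-empty at the start of the slot. It advertizes a release whenever it is empty at the end of the slot. An inactive queue becomes active as soon as

**(a)** all its active neighbors advertize a release, and

**(b)** each of its neighbors has been active since it was itself last active.

Its active neighbors then become inactive. On a complete bipartite graph (b) is automatic, and this is the model of [8] with $\beta=\infty$. In general, (b) is the turn-taking rule of scheduling by edge reversal [1].

### 3.2 Parameters

The graph is a line of $n\ge6$ queues with $n$ even. We put $m=n-3$, an odd number, and label the queues $-1,0,\dots,m+1$. Queues $-1$ and $m+1$ are the *leaves*. The others are *inner*, and $0$ and $m$ are the *ends*. The *rival* of a leaf is the queue at distance two from it.

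The law of $\xi$ depends on the load $\rho\in(0,1)$. Throughout the paper we assume that
$$\mathbb E\xi=\rho/2,\qquad \sup_\rho\mathbb E e^{c\xi}<\infty\ \text{ for some }c>0,\qquad \operatorname{Var}\xi\to v>0\ \text{ as }\rho\uparrow1 .$$
Serving even and odd queues in alternate slots would give a backlog of order $(1-\rho)^{-1}$.

### 3.3 Formal description

By (b), activity periods, or *turns*, can be numbered so that round $k$ consists of one turn of each queue $i\equiv k \pmod 2$. Let $s_i(k)$ be the start of this turn, $f_i(k)>s_i(k)$ the time of its first release (the *finishing time*), and $e_i(k)$ its end. Let $L_i(k)$ be the length of the *vacation* preceding it. Writing $j\sim i$ for neighbors,
$$e_i(k)=\min_{j\sim i}s_j(k+1)\ge f_i(k),\qquad L_i(k)=s_i(k)-e_i(k-2).$$

A queue is empty when its turn ends. We give each cycle $(e_i(k-2),e_i(k)]$ its own arrival sequence, and let $\mathcal F_k$ be the $\sigma$-field of rounds up to $k$. Consider $Y(k)=(\mathbf s(k),\mathbf s(k+1))$ up to a common time shift, reflected by $i\mapsto m-i$ when $k$ is odd. This is a homogeneous Markov chain adapted to $(\mathcal F_k)$.

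Let $\varnothing$ be the state with $\mathbf s(k)\equiv0$ and $\mathbf s(k+1)\equiv1$. In a round without arrivals, $s_j(k+1)=1+\max_{i\sim j}s_i(k)$, so $n+1$ such rounds lead from any state to $\varnothing$. We restrict $Y$ to the states accessible from $\varnothing$, on which it is irreducible and aperiodic. The system is *started empty* if $Y(0)=\varnothing$.

As in [8], we observe queues when they become active. Let $Q_i(k)$ be the backlog of queue $i$ at time $s_i(k)$, and let $\|\mathbf Q(k)\|$ be the sum over the queues of round $k$. Given $\mathcal F_{k-1}$, the variable $Q_i(k)$ is a sum of $L_i(k)$ copies of $\xi$.

### 3.4 Additional notation

Put
$$\kappa=\frac{\rho}{2-\rho},\qquad \delta=1-\kappa\sim2(1-\rho),\qquad \mu=\sqrt{32v/\pi}.$$
The *size* of $Y(k)$ is $S(k)=\max_iL_i(k+1)\ge1$. The entries of $Y(k)$ differ by at most $nS(k)$. Define $Z_i(k)$ and $\omega(k)$ by
$$f_i(k)=s_i(k)+\kappa L_i(k)+Z_i(k)=(1+\kappa)s_i(k)-\kappa e_i(k-2)+Z_i(k),\tag{1}$$
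$$\omega(k)=\max_j\Big[s_j(k+1)-\max_{i\sim j}f_i(k)\Big].\tag{2}$$
The bracket in (2) is non-negative, and it vanishes when $j$ is a leaf.

Each round contains one leaf, and we set $\eta(k)=(f_{\rm leaf}(k)-f_{\rm rival}(k))^+$. For odd $k$, equation (1) gives
$$f_1(k)-f_{-1}(k)=(1+\kappa)\big[s_1(k)-s_{-1}(k)\big]+\kappa\big[s_0(k-1)-e_1(k-2)\big]+Z_1(k)-Z_{-1}(k),\tag{3}$$
and even $k$ is symmetric. Both brackets are non-negative, so $\eta(k)\le2\max_i|Z_i(k)|$.

We write $\nu(k)=\omega(k)+\max_i|Z_i(k)|$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $n$ and on the family of laws of $\xi$. The symbol $\mathbb E_\infty$ refers to the stationary regime.

## 4. Overview of main results

### 4.1 A heuristic calculation

Take $n=6$ and let turns have length about $N$. Let $y$ be the lead of the late end over the next inner queue of its round. In the table of Section 2, $y=1,2,3$. Let $u$ be the increment of $y$ from one reflection to the next.

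Over three rounds, lingering adds $\mu\sqrt N$ to $u$ on average, $u$ is added to $y$, and $2y$ is added to $N$. Meanwhile spare capacity reduces these three quantities by the fractions $2\delta$, $\delta$ and $3\delta$. In equilibrium,
$$2\delta u\approx\mu\sqrt N,\qquad \delta y\approx u,\qquad 3\delta N\approx2y,$$
so that $N\approx\mu^2/(9\delta^6)$. The calculation in [8] has a single balance equation. Each additional one raises the exponent by two, and a line of $n$ queues has $n-3$ of them.

### 4.2 Main results

Under the assumptions of Section 3.2, put
$$q_n=\frac{v}{\pi\,(n-3)^2\,4^{\,n-5}} .$$

**Main result 1.** *Let $n=6$. Then $Y$ is positive recurrent for every $\rho<1$. As $\rho\uparrow1$, the stationary variables $(1-\rho)^6Q_i(k)$ converge in probability to $q_6=v/(36\pi)$, and*
$$\lim_{\rho\uparrow1}\,(1-\rho)^6\,\mathbb E_\infty\|\mathbf Q(k)\|=\frac{v}{12\pi}.$$

**Main result 2.** *Let $n\ge6$ be even and let the system start empty. There is $p>0$ with the following property. For every $\varepsilon>0$ and all $\rho$ close enough to 1, with probability at least $p$,*
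$$\big|(1-\rho)^{2n-6}Q_i(k)-q_n\big|\le\varepsilon$$
*for all queues $i$ of all rounds $k$ with $(1-\rho)^{-2}\le k\le\exp\big((1-\rho)^{-1/30}\big)$. This remains true if rule (b) is dropped, however conflicts between simultaneously eligible neighbors are resolved.*

**Remark.** Main result 2 gives $\sup_k\mathbb E\|\mathbf Q(k)\|\ge c(1-\rho)^{-(2n-6)}$ in heavy traffic, so no single exponent bounds the backlog on all lines. For $n\ge8$ it makes no claim about a stationary distribution.

## 5. Analysis of lines of even length

### 5.1 Control of the noise

**Lemma 5.1.**

*(i) Given $\mathcal F_{k-1}$, the $Z_i(k)$ are independent. The law of $Z=Z_i(k)$ depends only on $\rho$ and $L=L_i(k)$. It satisfies $|\mathbb EZ|\le C$ and $\mathbb E\exp(c|Z|/\sqrt L)\le C$, and $Z/\sqrt L$ converges in law to $\mathcal N(0,8v)$ as $L\to\infty$ and $\rho\uparrow1$.*

*(ii) Given $\mathcal F_{k-1}$ and $\mathbf f(k)$, the probability that $\omega(k)>t$ is at most $Ce^{-ct}$.*

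*Proof.* (i) The time $f_i(k)-s_i(k)$ is the hitting time of 0 from $\max(Q_i(k),1)$ for a walk with steps $\xi-1$. It is therefore a sum of $L$ independent copies of the time $B$ needed to descend by $\xi$ levels, plus the time to descend one level if $Q_i(k)=0$. These times have exponential tails uniformly in $\rho$, since the drift is at most $-1/2$. Moreover $\mathbb EB=\kappa$ and $\operatorname{Var}B=\operatorname{Var}\xi/(1-\rho/2)^3\to8v$. The claims follow from Chernoff's bound and Lyapunov's central limit theorem.

(ii) This is a tail version of [8, Lemma 6.1]. From time $f_i(k)$ on, let each queue $i$ evolve as if it stayed active. We obtain independent reflected walks started from 0. Queue $j$ starts at the latest when its two neighbors' walks are simultaneously at 0.

For small $c$, one step of such a walk from $a$ to $a'$ satisfies $\mathbb Ee^{ca'}\le(1-c')e^{ca}+C$, uniformly in $\rho$. So both walks have bounded exponential moments when the later one starts, and the pair has a geometric drift towards a bounded set. From that set it reaches $(0,0)$ in bounded time with probability bounded below, because $\mathbb P(\xi=0)\ge1/2$. The hitting time of $(0,0)$ thus has a uniformly exponential tail. ∎

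The *fluid trajectory* from a state $Y(0)$ is obtained by setting $Z=\omega=0$ in rounds $k\ge1$. We mark its quantities with a bar.

**Lemma 5.2.** *For fixed $K$ and any initial state,*
$$\mathbb E\max_{1\le k\le K}\max_{i,j}\big(|f_i(k)-\bar f_i(k)|+|s_j(k+1)-\bar s_j(k+1)|\big)\le C_K\sqrt{S(0)}.$$

*Proof.* By (1) and (2), the pair $(\mathbf f(k),\mathbf s(k+1))$ is a Lipschitz function of $(\mathbf s(k-1),\mathbf s(k))$ up to an error $O(\nu(k))$. We have $\mathbb E[\nu(k)\mid\mathcal F_{k-1}]\le C\sqrt{S(k-1)}$ and $S(k)\le C(S(k-1)+\nu(k))$. The result follows by induction and Jensen's inequality. ∎

### 5.2 The zigzag recursion

In the rest of Section 5 we assume $\kappa\ge1/2$. Fix a round $k_0$, which we take to be even by reflection. Let $\gamma(k)$ be the distance from $k-k_0$ to $2m\mathbb Z$, so that $\gamma$ zigzags between the two ends.

The *parent* $i^*$ of an inner queue $i$ of round $k+1$ is its neighbor on the side of $\gamma(k)$. The *zigzag recursion* on the inner queues is
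$$\varphi_i(k+1)=(1+\kappa)\varphi_{i^*}(k)-\kappa\varphi_i(k-1).\tag{4}$$
Two consecutive rounds determine a solution, both forwards and backwards.

The $j$th *sweep* of a solution is the sequence $t_p=\varphi_{\gamma(k)}(k)$, where $k=k_0+jm+p$ and $0\le p\le m$. Let $U$ be the shift in $p$ and let $\Delta=U-1$. The *coordinates* of the sweep are
$$x_0=\Delta t_0,\qquad x_r=\Delta^r(U-\kappa)t_0\quad(1\le r\le m-1),$$
and we write $x^{(j)}$ for this vector.

A *slope* is a difference $\varphi_i(k)-\varphi_{i\pm2}(k)$ in which $i$ is the closer of the two queues to $\gamma(k)$. A *step* is a difference $\varphi_i(k)-\varphi_{i\pm1}(k-1)$. Finally, set
$$d_0=m,\quad d_r=r\ \ (1\le r<m),\qquad w_r=m-1-r\ \ (0\le r<m-1),\quad w_{m-1}=\mu .$$

**Lemma 5.3.**

*(i) The map from $(\varphi(k_0-1),\varphi(k_0))$, modulo constants, to $x=x^{(0)}$ is a linear bijection. It and its inverse are bounded uniformly in $\kappa$.*

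*(ii) We have $x^{(j+1)}=Mx^{(j)}$, where $M$ is upper triangular and bounded, $M_{rr}=\kappa^{d_r}$, and $M_{r,r+1}=w_r+O(\delta)$ for $r<m-1$.*

*(iii) In rounds $k_0-1,\dots,k_0+m$, every slope equals $x_1+O(\delta|x_1|+\sum_{r\ge2}|x_r|)$ and every step equals $x_0+O(\delta|x_0|+\sum_{r\ge1}|x_r|)$.*

*(iv) Adding 1 to the right side of the equation for $\varphi_0(k_0+2)$ adds $\kappa^{m-1}$ to $x^{(1)}_{m-1}$ and leaves the other coordinates of $x^{(1)}$ unchanged.*

*Proof.* Consider the triangle $F(i,l)=\varphi_i(k_0+i+2l)$, with $i,l\ge0$ and $i+l\le m$, which lies between sweeps 0 and 1. In it, (4) reads
$$F(i,l+1)=(1+\kappa)F(i+1,l)-\kappa F(i,l).$$
This is de Casteljau's scheme for Bézier curves [5], used as an extrapolation. It gives $F(i,l)=D^lU^it_0$ with $D=U+\kappa\Delta$. In particular, sweep 1 is $t'_l=D^lU^{m-l}t_0$.

Since $D-U=\kappa\Delta$ and $D-\kappa U=U-\kappa$, we get for $r\ge1$
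$$x^{(1)}_r=\kappa^r\Delta^r(U-\kappa)U^{m-1-r}t_0=\kappa^r\sum_{s\ge r}\binom{m-1-r}{s-r}x_s .$$
Similarly,
$$x^{(1)}_0=\kappa\Delta U^{m-1}t_0=\kappa^mx_0+\sum_{p=0}^{m-2}\kappa^{m-1-p}\sum_{s=0}^p\binom ps x_{s+1}.$$
The other triangles are symmetric, and (ii) follows.

If $x=0$, then $t$ is constant, and so is $\varphi$ on this triangle and on the next one. These two triangles cover rounds $k_0+m$ and $k_0+m+1$, so $\varphi$ is constant. Both spaces in (i) have dimension $m$, and compactness of $[1/2,1]$ gives the uniform bounds.

The slopes in the triangle are
$$F(i+2,l)-F(i,l+1)=D^lU^i\Delta(U-\kappa)t_0=x_1+O\Big(\sum_{r\ge2}|x_r|\Big).$$
The remaining slopes in (iii) belong to the previous triangle, where the same formula holds with $M^{-1}x$ in place of $x$. The solution with $x=(1,0,\dots,0)$ does not depend on $i$ and has steps $\kappa^{k-k_0-1}$. Together with (i), this proves (iii).

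The perturbation in (iv) changes neither $t$ nor any $F(i,l)$ with $i\ge1$, and it adds $(-\kappa)^{l-1}$ to $F(0,l)$ for $l\ge1$. So on sweep 1 only $t'_m$ changes, by $(-\kappa)^{m-1}$. This equals $\kappa^{m-1}$ because $m$ is odd. ∎

For the real system, let $X(k_0)$ be the vector $x^{(0)}$ of the solution of (4) that agrees with the finishing times of the inner queues in rounds $k_0-1$ and $k_0$. It is $\mathcal F_{k_0}$-measurable.

### 5.3 Persistence of the zigzag

For $x\in(0,\infty)^m$ put $x_m=\sqrt{x_0}$ and $g_r(x)=w_rx_{r+1}/x_r$ for $r<m$. Let $a_r=2m(2m-r)$, so that $a_r-a_{r+1}=2m$ and $a_m=a_0/2$. Define
$$\mathcal C_R=\{x:\ g_r(x)\le a_r/R\ \text{ for }0\le r<m\}.$$
On $\mathcal C_R$ we have
$$x_{r+1}\le Cx_r/R,\qquad\text{hence}\qquad x_r\ge cR^{m-r}\sqrt{x_0}.\tag{5}$$
Round $k$ is *$R$-good* if $X(k)\in\mathcal C_R$ and if $\eta=0$ and $\omega\le R^{1/10}$ in rounds $k-1$ and $k$.

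**Lemma 5.4.** *Let $R\le1/\delta$ be large and let $H=\lfloor\sqrt R\rfloor$. Suppose that round $k$ is $R$-good, with $X(k)=x$. Then the following hold with conditional probability at least $1-\exp(-R^{1/20})$, where $o(\cdot)$ is uniform as $R\to\infty$.*

*(i) In each of the next $mH$ rounds, all vacations are $(1+o(1))x_0$, and all turns start before any of them finishes.*

*(ii) In rounds $k+mH-1$ and $k+mH$, we have $\eta=0$ and $\omega\le R^{1/10}$.*

*(iii) For $0\le r<m$, $\ \log\big(X_r(k+mH)/x_r\big)=H\big(g_r(x)-d_r\delta\big)+o(H/R)$.*

*Proof.* Put $h=R^{1/10}$ and $N=x_0$, and let $\gamma$ start from the end that belongs to round $k$. Call a round *calm* if $\omega\le h$ and $|Z_i|\le h\sqrt{L_i}$ for all its queues. Call round $k'$ *aligned* if

- the finishing times of its inner queues decrease as one moves away from $\gamma(k')$;
- $\omega(k')\le h$;
- $\eta(k')=0$, unless $k'\equiv k+1\pmod m$, in which case $\gamma(k')$ is the rival.

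In an aligned round $k'$, inner queues satisfy
$$s_j(k'+1)=f_{j^*}(k')+\eta(k')\mathbf 1_{\{j\text{ is an end}\}}+O(h),\qquad e_i(k')=f_i(k')+O(h).\tag{6}$$
The first relation is (2). For the second, we need a neighbor of $i$ that starts within $O(h)$ of $f_i(k')$. If $i$ is an end, take the adjacent leaf. Otherwise, if $i\ne\gamma(k')$, take the neighbor away from $\gamma(k')$. Should that neighbor be an end, then $i$ is the rival, and so $\eta(k')=0$. Finally, if $i=\gamma(k')$, take a neighbor that is not an end, which exists because $m\ge3$.

*First step: one sweep.* Let $k_0=k+jm$ with $0\le j<H$. Assume that $|X_r(k_0)/x_r-1|\le R^{-1/3}$ for all $r$, and that $\eta=0$ and $\omega\le h$ in rounds $k_0-1$ and $k_0$. Let $\varphi$ be the solution of (4) that defines $X(k_0)$. By Lemma 5.3(iii) and (5), its steps are $(1+o(1))N$ and its slopes are $(1+o(1))x_1$, where $x_1\ge cR^2\sqrt N$.

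We claim that up to round $k_0+m$, as long as the rounds after $k_0$ are calm, the rounds are aligned and both $f-\varphi$ and $\eta$ are $O(h\sqrt N)$. This holds in rounds $k_0-1$ and $k_0$. Suppose that it holds up to round $k'<k_0+m$.

By (6), all vacations of round $k'+1$ are $(1+o(1))N$. This includes the leaf, since for instance $L_{-1}(k'+1)=f_0(k')-s_0(k')$. The starting times in that round differ by $O(x_1)=o(N)$. Again by (6), equation (1) becomes (4) with the additional term
$$Z_i(k'+1)+(1+\kappa)\eta(k')\mathbf 1_{\{i\text{ is an end}\}}+O(h).$$
If round $k'+1$ is calm, this term is $O(h\sqrt N)$, which is negligible compared with the slopes.

It remains to consider $\eta(k'+1)$. If $k'>k_0$, then $\gamma(k')$ is not an end. The first bracket in (3) for round $k'+1$ is then at least $x_1/2$, so $\eta(k'+1)=0$. If $k'=k_0$, both brackets are $O(h)$ by (6). Hence $\eta(k_0+1)=\Theta+O(h)$, where
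$$\Theta=\big(Z_{\rm leaf}(k_0+1)-Z_{\rm rival}(k_0+1)\big)^+.$$
This proves the claim.

If all $m$ rounds are calm, linearity and Lemma 5.3 give
$$X(k_0+m)=MX(k_0)+\kappa^{m-1}(1+\kappa)\,\Theta\,(0,\dots,0,1)+\Xi+O(h).\tag{7}$$
Here $\Xi$ is a linear combination of the $Z_i(k')$, $k_0<k'\le k_0+m$, with bounded deterministic vector coefficients.

*Second step: $H$ sweeps.* By (5) and (7), a calm sweep changes $X_r$ by $O(hx_r/R)$. Since $hH/R=o(R^{-1/3})$, the assumptions of the first step persist for $H$ sweeps as long as the rounds are calm. By Lemma 5.1, all $mH$ rounds are calm except with probability $CHe^{-ch}$. This gives (i) and (ii).

We next show that
$$X_r(k+mH)-x_r=H(w_rx_{r+1}-d_r\delta x_r)+o(Hx_r/R).\tag{8}$$
For $r<m-1$ this follows by summing (7), because $h\sqrt N=O(hx_r/R^2)$.

For $r=m-1$ we have $\sqrt N=O(x_r/R)$, so it suffices to show that the random terms in (7) add up to $(\mu+o(1))H\sqrt N$. Note that $N\to\infty$ and $\rho\to1$ as $R\to\infty$. By Lemma 5.1(i) and uniform integrability, $\Theta$ has conditional mean $(1+o(1))\sqrt{8vN/\pi}$. Its contribution to (7) therefore has mean $(\mu+o(1))\sqrt N$. Each $Z_i$ has conditional mean $O(1)$.

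Group these terms by round, center them, and stop after the first round that is not calm. Divided by $\sqrt N$, they form martingale differences with bounded conditional exponential moments. By Bernstein's inequality, their sum exceeds $H^{3/4}$ in absolute value with probability at most $2e^{-c\sqrt H}$. This proves (8).

The relative changes in (8) are $O(H/R)$, so taking logarithms gives (iii). ∎

Let $x^*$ be the positive solution of $g_r(x^*)=d_r\delta$ for $0\le r<m$. Multiplying these equations gives
$$x_0^*=\frac{\mu^2}{m^2\delta^{2m}},\qquad\text{so that}\qquad (1-\rho)^{2n-6}\,\frac\rho2\,x_0^*\to q_n .\tag{9}$$

**Proposition 5.5.** *There is a function $\chi(R)\to0$ with the following property. Suppose that $R\le1/\delta$ is large, that round $k$ is $R$-good, and that $X_0(k)\le\delta^{-20}$. Then, with conditional probability at least $1-\chi(R)$,*
$$L_i(k')=(1+o(1))\,x_0^*\qquad\text{for all }i\text{ and all }\ k+\delta^{-2}\le k'\le k+\exp(\delta^{-1/25}),$$
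*where $o(1)$ is uniform as $\rho\uparrow1$. On the same event, in every round from $k+1$ to $k+\exp(\delta^{-1/25})$, all turns start before any of them finishes.*

*Proof.* *Invariance.* Let $R'=\min(R+H,1/\delta)$. We claim that round $k+mH$ is $R'$-good on the event of Lemma 5.4. Part (iii) of that lemma extends to $r=m$ with $g_m=g_0/2\le a_m/R$ and $d_m=m/2$. Put $b=Rg_r(x)\le a_r$. Using $R'/R\le e^{H/R}$, $d_r-d_{r+1}\le m-1$ and $\delta R\le1$, we obtain
$$R'g_r(X(k+mH))\le b\exp\Big(\frac HR\big(a_{r+1}-b+m+o(1)\big)\Big)\le b\exp\Big(\frac HR(a_r-b)\Big).$$
When $a_rH\le R$, the last expression is increasing in $b\in[0,a_r]$, so it is at most $a_r$. This proves the claim.

We now apply Lemma 5.4 to successive blocks of rounds. The parameter increases by at least 1 per block until it equals $1/\delta$. The probability that some block fails within $\exp(\delta^{-1/25})$ rounds is therefore at most
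$$\chi(R)=\sum_{j\ge0}\exp\big(-(R+j)^{1/20}\big)+\exp\big(R^{1/25}-R^{1/20}\big).$$
From now on, assume that no block fails.

*Convergence.* The parameter reaches $1/\delta$ within $2m/\delta$ rounds, during which $\log X_0$ increases by $O(\log(1/\delta))$. Put $z_r=\log(X_r/x_r^*)$, so that $z_m=z_0/2$, and let $|z|_a=\max_{r\le m}|z_r|/a_r$. This maximum is attained at some $r<m$. By (5) we have $1\le X_r\le X_0$, and so $|z|_a=O(\log(1/\delta))$ at that time.

Let $\tau=\delta\lfloor\delta^{-1/2}\rfloor$. Each later block changes $z_r$, for $r<m$, by
$$\tau\big[d_r(e^{z_{r+1}-z_r}-1)+o(1)\big].$$
This change is $O(\tau)$ because $X\in\mathcal C_{1/\delta}$.

Fix $\zeta>0$ and suppose that $|z|_a\ge\zeta$. If $z_r\ge(a_r-m)|z|_a$, then $z_{r+1}-z_r\le-m\zeta$, so $z_r$ decreases by at least $c_\zeta\tau$. If $z_r\le-(a_r-m)|z|_a$, it likewise increases by at least $c_\zeta\tau$. The other coordinates have a margin $m\zeta\gg\tau$. Thus $|z|_a$ decreases by at least $c'_\zeta\tau$.

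After $O_\zeta(\delta^{-1}\log(1/\delta))$ rounds, $|z|_a$ is therefore below $2\zeta$ and stays there. Since $\zeta$ is arbitrary, Lemma 5.4(i) completes the proof. ∎

### 5.4 Starting the zigzag

Let $\mathcal D_R$ be the set of $x\in[0,\infty)^m$ with $w_rx_{r+1}\le a_rx_r/(2R)$ for all $r<m-1$.

**Lemma 5.6.** *Fix a large $R$, an integer $K\ge2$ and $\Lambda\ge1$. There are $S_0$ and $p>0$ such that the following holds for $\rho$ close to 1. Suppose that $Y(0)$ has size $S\ge S_0$, and that its fluid trajectory satisfies*

- *$\bar L_i\ge S/\Lambda$ for all queues of rounds $K-1$ and $K$;*
- *$\bar X(K)$ is within $\Lambda\sqrt S$ of some $x\in\mathcal D_R$ with $x_0\ge S/\Lambda$.*

*Then, with probability at least $p$, round $K$ is $R$-good and all starting and finishing times up to round $K$ are within $O(\sqrt S)$ of their fluid values. The implied constant depends on $R$, $K$ and $\Lambda$.*

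*Proof.* Let $A$ be a large multiple of $R$. Set $\hat x_0=x_0$ and $\hat x_r=x_r+A^{m-r}\sqrt{x_0}$ for $r\ge1$. For large $S$, every vector within $\sqrt{x_0}$ of $\hat x$ in each coordinate lies in $\mathcal C_R$. Indeed, the inequalities with $r\ge1$ follow from the choice of $A$, and the one with $r=0$ follows from the factor 2 in the definition of $\mathcal D_R$.

By Lemma 5.3(i), there are target finishing times for the inner queues of rounds $K-1$ and $K$ that have coordinates $\hat x$ and lie within $O(\sqrt S)$ of the fluid times. As the target of each leaf, take the smaller of its fluid time and its rival's target minus $\sqrt S$. Since $\bar\eta=0$, this is also within $O(\sqrt S)$ of the fluid time. Round $K$ is $R$-good if all targets are met to within $c\sqrt S$, for a small $c$, and if $\omega\le R^{1/10}$ in both rounds.

By Lemma 5.2, with probability at least $1/2$, all times up to and including $\mathbf s(K-1)$ are within $O(\sqrt S)$ of their fluid values. The vacations of round $K-1$ are then of order $S$. By the independence and asymptotic normality in Lemma 5.1(i), that round meets its targets with probability bounded below. By Lemma 5.1(ii), we then have $\omega(K-1)\le R^{1/10}$ with probability at least $1/2$. On this event $\mathbf s(K)$ is within $O(\sqrt S)$ of its fluid value, and the same argument applies to round $K$. ∎

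**Corollary 5.7.** *Fix a large $R$. If $Y(0)=\varnothing$, then round 3 is $R$-good and $X_0(3)$ is bounded, with probability bounded below as $\rho\uparrow1$.*

*Proof.* The moment assumptions provide an integer $1\le b\le C$ with $\mathbb P(\xi=b)\ge c$. With probability bounded below, every queue of round 1 receives $b$ packets in each of the first $S_0$ slots of its cycle and none afterwards. All these turns then last exactly $bS_0$ slots, so $Y(1)$ is synchronous and has size $S=bS_0$.

Its fluid trajectory remains synchronous, and two rounds later it has coordinates $(\kappa^3S,0,\dots,0)\in\mathcal D_R$. Apply Lemma 5.6 with $K=2$ and $\Lambda=8$. ∎

*Proof of Main result 2.* Fix a large $R$ with $\chi(R)\le1/2$, and combine Corollary 5.7 with Proposition 5.5. This gives $L_i(k)=(1+o(1))x_0^*$ throughout the stated range of rounds, with probability bounded below.

Given $L_i(k)=L$, the probability that $|Q_i(k)-\rho L/2|>L^{3/4}$ is at most $2e^{-c\sqrt L}$. For $L\ge x_0^*/2$, these bounds sum to $o(1)$ over the range. The estimate for $Q_i(k)$ now follows from (9).

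On the event just constructed, with $S_0$ large, all turns of each round start before any of them finishes. A queue displaced by a neighbor is then blocked by that neighbor, through rule (a), until its other neighbor has started. Rule (b) is thus never needed, and the system without it follows the same path. ∎

## 6. Analysis of the case $n=6$

### 6.1 Stability and an upper bound

Now $m=3$, and each round has two inner queues: an end and a middle queue. Let $u_k$ be the finishing time of the middle queue, and put
$$y_k=f_{\rm end}(k)-u_k,\qquad N_k=u_k-u_{k-1}\ge0 .$$

Up to errors $O(\nu(k))$, the end of round $k+1$ starts at $u_k$, its middle queue starts at $u_k+y_k^+$, and $e_i(k)=f_i(k)$ for inner $i$. Hence (1) gives, in every state,
$$N_{k+1}=\kappa N_k+(1+\kappa)y_k^++O(\tilde\nu_k),\qquad y_{k+1}=-(1+\kappa)y_k^+-\kappa y_{k-1}+O(\tilde\nu_k),\tag{10}$$
where $\tilde\nu_k=\nu(k-1)+\nu(k)+\nu(k+1)$. Since every queue has an inner neighbor, we also have
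$$|L_i(k+1)-N_k|\le|y_k|+|y_{k-1}|+C\big(\nu(k)+\nu(k-1)\big).\tag{11}$$
Let $T(a,b)=(b,-(1+\kappa)b^+-\kappa a)$ be the noiseless map for the pair $(y_{k-1},y_k)$.

**Proposition 6.1.** *The chain $Y$ is positive recurrent for all $\rho<1$, and $\mathbb E_\infty[S(0)^2]\le C\delta^{-12}$.*

*Proof.* Let $\theta=\sqrt\kappa$ and define
$$W(a,b)=\max(|a|,|b|)-\theta\min(|a|,|b|)+2\theta\min(a^+,b^+),\qquad V(a,b)=W(\theta a,b).$$
The function $V$ is Lipschitz uniformly in $\rho$, and $V(a,b)\ge(1-\theta)|b|\ge\delta|b|/2$. The function $W$ is symmetric and positively homogeneous. For $b\ge0$ it equals $\max(|b+\theta a|,|a+\theta b|)$.

In the arguments of $W$, the map $T$ becomes $(a,b)\mapsto\theta(b,b')$ with $b'=-(\theta+1/\theta)b^+-a$. If $b\le0$, then $W(b,b')=W(a,b)$. If $b>0$, then
$$W(b,b')=\max\big(\theta|a+\theta b|,\ |b+\theta a|/\theta\big)\le W(a,b)/\theta .$$
So $V$ never increases under $T$, and it is multiplied by $\theta$ when $b\le0$. The case $b>0$ cannot occur three times in a row. Therefore $V\circ T^3\le\theta V$.

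Start from $\varnothing$, fix $K$, and let $\Sigma=\max_{k\le K}\|S(k)\|_2$. Here $\|\cdot\|_2$ is the $L^2$ norm, and $1\le\Sigma<\infty$. By Lemma 5.1, $\|\nu(k)\|_2\le C\sqrt\Sigma$ for $k\le K$. With $V_k=V(y_{k-1},y_k)$, relation (10) gives
$$\|V_{k+3}\|_2\le\theta\|V_k\|_2+C\sqrt\Sigma\qquad(2\le k\le K-3).$$
The first few terms are bounded. For $k\le K$ we thus obtain in turn
$$\|V_k\|_2\le C\sqrt\Sigma/\delta,\qquad \|y_k\|_2\le C\sqrt\Sigma/\delta^2,\qquad \|N_k\|_2\le C\sqrt\Sigma/\delta^3 .$$
Then (11) yields $\Sigma\le C\sqrt\Sigma/\delta^3$, that is, $\Sigma\le C\delta^{-6}$ for every $K$.

Only finitely many states have a given size, so the laws of $Y(k)$ are tight and the chain is positive recurrent. Fatou's lemma gives the moment bound. ∎

### 6.2 Reaching the zigzag from any state

**Proposition 6.2.** *Fix a large $R$. There are $p>0$ and $C$, depending on $R$, such that the following holds for $\rho$ close to 1. From any state of size $S$, an $R$-good round occurs within $CS$ rounds with probability at least $p$.*

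*Proof.* For the fluid trajectory of a state, put $P_q=(\bar y_{q-1},\bar y_q)$. By (10), $P_{q+1}=TP_q$ for $q\ge2$. Let $\mathcal O=\{(-a,b):0\le a\le b\}$. Call a state of size $S$ *ready* if some $P_q$ with $2\le q\le12$ is within $\Lambda_0\sqrt S$ of $\mathcal O$. The constant $\Lambda_0$ is chosen below.

Suppose that $P_q=(-a,b)$ with $a,b\ge0$, and put $\ell=b-\kappa(a-b)$, so that $\bar y_{q+1}=-\ell$. Direct iteration gives
$$\ell\ge0\ \Rightarrow\ P_{q+3}=(-\kappa b,\kappa\ell),\qquad \ell<0\ \Rightarrow\ P_{q+4}=\kappa\big(-|\ell|,\ (1+\kappa)|\ell|+\kappa b\big)\in\mathcal O.\tag{12}$$

*First step: reaching a ready state.* Consider a state that is not ready. The map $T$ moves the closed quadrants along $(+,+)\to(+,-)\to(-,-)\to(-,+)$. So there is a last index $q\le7$ for which $P_q=(-a,b)$ with $a,b\ge0$.

As the state is not ready, $a-b>\Lambda_0\sqrt S$, and the first case of (12) applies. Since $q$ is the last such index, $q\in\{5,6,7\}$. The absolute values of $\bar y_{q-1},\dots,\bar y_{q+3}$ are
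$$a,\quad b,\quad \ell,\quad \kappa b,\quad \kappa\ell .$$
If $q=5$, the first case of (12) applies at index 8 as well, and $|\bar y_9|=\kappa\ell-\kappa^3(a-b)$. For each of the three values of $q$ we conclude that
$$|\bar y_9|\le|\bar y_6|-\kappa^3\Lambda_0\sqrt S .$$

Now $G=|\bar y_6|$ is a Lipschitz function of the state, and it is bounded by $CS$. By Lemma 5.2, if $\Lambda_0$ is large,
$$\mathbb E\,G(Y(3))\le|\bar y_9|+C\sqrt S\le G(Y(0))-1 .$$
A ready state is therefore reached within $CS$ rounds in expectation. It remains to show that from any ready state, an $R$-good round occurs within a bounded number of rounds with probability bounded below.

*Second step: large ready states.* Replace $P_q$ by the nearest point of $\mathcal O$, keep $\bar N_q$, and run (10) without noise. For any bounded number of rounds, this modified trajectory stays within $O(\sqrt S)$ of the fluid one. By (12) it returns to $\mathcal O$ every third round.

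For $m=3$, the definition of the coordinates gives
$$X(k)=\big(\kappa(N_k+y_k),\ \kappa y_k,\ \kappa^2(y_k+y_{k-1})\big).$$
On $\mathcal O$ these are non-negative, and three rounds act on them by
$$Mx=\big(\kappa^3x_0+\kappa(1+\kappa)x_1+\kappa x_2,\ \ \kappa(x_1+x_2),\ \ \kappa^2x_2\big).$$

Let $x$ be the coordinate vector of the modified trajectory at round $q$. The largest fluid vacation shrinks by at most a factor $\kappa$ per round, because $\bar L_j(k+1)\ge\kappa\bar L_i(k)$ for $i\sim j$. Hence (11) gives $x_0\ge cS$ for large $S$.

For $1\le J\le1/\delta$, the vector $x'=M^Jx$ agrees with $(x_0+Jx_1+J^2x_2,\ x_1+Jx_2,\ x_2)$ up to absolute constant factors in each coordinate. Taking for $J$ a large multiple of $R$ gives $x'\in\mathcal D_R$ and $x'_0\ge cS$.

Put $K=q+3J$. Along the modified trajectory, $y_{K-3},\dots,y_K$ are $O(x_1')=O(x'_0/J)$, and
$$N_{K-2}\ge N_{K-1}\ge N_K=(x'_0-x'_1)/\kappa .$$
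By (11), all fluid vacations of rounds $K-1$ and $K$ are then at least $cS$. Lemma 5.6 now applies, provided $S$ exceeds a constant $S_0$.

*Third step: small ready states.* If $S\le S_0$, then with probability at least $2^{-CS_0}$ there are no arrivals for $n+1$ rounds. The chain then reaches $\varnothing$, and Corollary 5.7 applies. ∎

### 6.3 Proof of Main result 1

Positive recurrence is part of Proposition 6.1. Start the chain in stationarity, fix a large $R$, and let $\rho\uparrow1$.

Consider the rounds $j\lceil\delta^{-8}\rceil$ for $0\le j<\delta^{-1/2}$. By Proposition 6.1 and Markov's inequality, the size is at most $\delta^{-7}$ at all of them, except with probability $O(\delta^{1/2})$. Whenever it is, Proposition 6.2 gives conditional probability at least $p$ of an $R$-good round before the next of these rounds. So, with probability tending to 1, the first $R$-good round $k$ satisfies $k\le2\delta^{-17/2}$.

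For even $k$ we have $X_0(k)=\kappa(f_0(k)-f_1(k-1))\le S(k-1)+S(k)$, and odd $k$ is symmetric. A union bound over the first $\delta^{-9}$ rounds therefore gives $X_0(k)\le\delta^{-20}$ with probability tending to 1.

Apply Proposition 5.5 at the stopping time $k$. The deterministic round $\lceil\delta^{-9}\rceil$ lies in the range that it covers. By stationarity, for every $\varepsilon>0$,
$$\limsup_{\rho\uparrow1}\ \mathbb P_\infty\big(|L_i/x_0^*-1|>\varepsilon\big)\le\chi(R).$$
Since $R$ is arbitrary, $L_i/x_0^*\to1$ in probability. By Proposition 6.1 this ratio is bounded in $L^2$, so its mean tends to 1 as well.

Finally, $Q_i$ is a sum of $L_i$ copies of $\xi$, and each round has three queues. Both limits now follow from (9). ∎

## 7. Broader implications

The input from lingering in our analysis has the same square-root order as in [8], and it occurs only once per crossing of the line. What differs is the response of the network. Global synchronization erases timing differences at each switch. Local synchronization stores them, and the line accumulates them $n-3$ times over. Removing interference constraints can therefore change the scaling exponent while leaving the critical load intact.

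Several questions remain open.

- For even $n\ge8$, we have not excluded other long-lived regimes, and we do not know whether the system is stable for all $\rho<1$.
- For $n=6$, the stationary result uses rule (b). Without it we have only Main result 2.
- For odd $n$, the factor $(-\kappa)^{m-1}$ in the proof of Lemma 5.3(iv) is negative. Lingering then opposes the zigzag, and our method does not give the exponent.
- We have treated only equal arrival rates and exhaustive service. It would be interesting to know how much moderation of the release rule is needed to damp the echo.
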